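# The Space Complexity of Geometric Median Queries in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small a summary of a point set $P\subset\mathbb R^d$ can be if it must give the average distance from every query point to $P$ within a factor $1\pm\varepsilon$. Afshani and Schwiegelshohn showed that $\tilde O(2^{O(d)}\varepsilon^{-d/(d+1)})$ weighted input points suffice. We determine the number of bits that an arbitrary summary needs, up to absolute constants, for all $d$ and all small $\varepsilon$. For inputs normalized by translation and scaling, and with no limit on running time, it is $\Theta(d\,\varepsilon^{-d/(d+1)}\ln(2\ell)/\sqrt\ell)$. Here $\ell$ is an explicit number between $1$ and $\min\{d,1+\ln(1/\varepsilon)\}$. For $d\ge1/\varepsilon$, the bound is $\Theta(d/\varepsilon)$.

We also construct coresets of size $O(\varepsilon^{-d/(d+1)}/\sqrt\ell)$ in every dimension, using non-input points and signed weights. This size is optimal among coresets of bounded condition number, and within a factor $O(\min\{d,\ln(1/\varepsilon)\})$ of optimal for arbitrary points and real weights.

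## 1. Introduction

A coreset replaces a large data set by a few weighted points that give nearly the same answer to every query. Lower bounds for coresets usually assume that the points come from the input or that the weights are non-negative. Such bounds leave open whether a different kind of summary could be much smaller. We study this question for the geometric median.

For a finite multiset $P\subset\mathbb R^d$, and for a finitely supported signed measure $\nu$, write

$$F_P(c)=\frac1{|P|}\sum_{p\in P}\|p-c\|,\qquad F_\nu(c)=\sum_x\nu(x)\|x-c\|.$$

We call $\nu$ a *signed $\varepsilon$-coreset* of $P$ if

$$|F_\nu(c)-F_P(c)|\le\varepsilon F_P(c)\quad\text{for all }c\in\mathbb R^d.\tag{1}$$

Its *size* is the number of its atoms. Its *condition number* is the least $W$ with $F_{|\nu|}\le WF_P$ everywhere. This number measures the cancellation in the sum, and it is at most $1+\varepsilon$ for non-negative weights.

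We also consider summaries that are arbitrary bit strings. Their length is finite only after location and scale are fixed. Put $\omega(c)=\sqrt{1+\|c\|^2}$, and call $P$ *normalized* if $\omega/3\le F_P\le3\omega$. Every input with two distinct points can be normalized: moving a geometric median to the origin and scaling the average norm to $1$ gives

$$\max\{1,\|c\|-1\}\le F_P(c)\le1+\|c\|.$$

An *$\varepsilon$-sketch with $b$ bits* encodes each normalized input as a string of $b$ bits, from which a decoder recovers $F_P(c)$ within a factor $1\pm\varepsilon$ for all $c$ simultaneously.

The established bounds concern non-negatively weighted subsets of $P$. Such coresets exist with size $\tilde O(\varepsilon^{-2})$ (Cohen-Addad et al., 2021) and $\tilde O(\sqrt d/\varepsilon)$ (Huang et al., 2023). In high dimensions, $\tilde\Omega(\varepsilon^{-2})$ points are necessary (Cohen-Addad et al., 2021; Hu et al., 2026). Afshani & Schwiegelshohn (2024) achieved $\tilde O(2^{O(d)}\varepsilon^{-d/(d+1)})$ and gave a lower bound with the same exponent for subsets. They asked whether the exponential factor can be avoided, and whether non-input points allow smaller coresets.

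### 1.1. Our Contribution

Throughout, $d\ge1$ is arbitrary and $0<\varepsilon\le\varepsilon_0$ for an absolute constant $\varepsilon_0$. **All hidden constants in our theorems are independent of $d$.** Define $\ell_d(0)=1$ and

$$\ell_d(t)=\min\Big\{d,\ 1+\frac{t}{\ln(e+d/t)}\Big\},\qquad L=\ln\frac1\varepsilon,\qquad \ell=\ell_d(L),\qquad \Phi=\frac{\varepsilon^{-d/(d+1)}}{\sqrt\ell}.$$

Our first theorem gives the limit of every form of compression.

**Theorem 1.1.** *The least number of bits of an $\varepsilon$-sketch for normalized inputs in $\mathbb R^d$ is $\Theta(d\,\Phi\ln(2\ell))$. The lower bound also holds for randomized sketches that, with probability $2/3$, are correct on all queries.*

Weighted points with signs behave similarly.

**Theorem 1.2.** *Every finite $P\subset\mathbb R^d$ has a signed $\varepsilon$-coreset of size $O(\Phi)$ and condition number $O(1)$. Its points need not belong to $P$.*

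The two bounds take the following forms.

| Dimension | Order of $\ell$ | Points | Bits |
|---|---|---|---|
| $d\le L$ | $d$ | $\varepsilon^{-d/(d+1)}/\sqrt d$ | $\sqrt d\,\ln(2d)\,\varepsilon^{-d/(d+1)}$ |
| $L\le d\le1/\varepsilon$ | $L/\ln(2d/L)$ | $1/(\varepsilon\sqrt\ell)$ | $d\ln(2\ell)/(\varepsilon\sqrt\ell)$ |
| $d\ge1/\varepsilon$ | $1$ | $1/\varepsilon$ | $d/\varepsilon$ |

Thus signed coresets attain size $O(\varepsilon^{-d/(d+1)})$ in every dimension, with neither the factor $2^{O(d)}$ nor logarithms. In high dimensions they are quadratically smaller than the best subsets, up to logarithms. Both upper bounds are existence results, and we make no claim about running time.

Our last theorem limits any further improvement in the number of points.

**Theorem 1.3.** *For each of the following statements there is an input in $\mathbb R^d$ for which it holds. Coreset points may lie anywhere in $\mathbb R^d$.*

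*(a) For a given $W\ge1$, every signed $\varepsilon$-coreset of condition number at most $W$ has size $\Omega(\Phi/W)$.*

*(b) Every signed $\varepsilon$-coreset has size $\Omega\big((\varepsilon\min\{d,L\})^{-d/(d+1)}\big)$.*

*(c) Every signed $\varepsilon$-coreset has size $\Omega(\min\{d,1/\varepsilon\})$.*

Parts (b) and (c) assume nothing about the magnitude or precision of the weights. They show that Theorem 1.2 is optimal up to constants for constant $d$ and for $d\ge1/\varepsilon$, and up to a factor $O(\min\{d,L\})$ in between. In particular, non-input points cannot improve the exponent $d/(d+1)$ in any fixed dimension.

### 1.2. Related Work

Zhu et al. (2024) studied the bit complexity of Euclidean clustering. For a constant number $k\ge2$ of centers in high dimensions, they showed that about $d/\varepsilon^2$ bits are needed, so storing a subset is nearly optimal. Theorem 1.1 shows that one center behaves differently. For fixed $d$, its exponent agrees with classical entropy estimates for smooth functions (Birman & Solomyak, 1967), whose constants depend on $d$. Carmel et al. (2026) study a weaker guarantee for the geometric median that uniform sampling achieves.

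Our tools come from approximation theory and discrepancy theory. The coreset construction is a regularized form of greedy kernel interpolation. Its analysis combines the convex hull argument of DeVore & Temlyakov (1996), sharpened by Siegel & Xu (2022), with the uniform error argument of Wenzel et al. (2023) and a determinant estimate of the kind used by Vakili et al. (2021). The sketch applies Maurey's sampling argument at several scales, as in Carl et al. (1999), together with duality of metric entropy (Artstein et al., 2004).

Like Afshani & Schwiegelshohn (2024), we obtain lower bounds from the distance energy studied by Alexander (1990). We estimate it with the power series method of Bilyk & Brauchart (2025); see also Brauchart et al. (2026) for the dependence on dimension. Theorem 1.3(a) adapts that method to signed weights. Ball (1992) bounded the inverse of the distance matrix of a well-separated set. Our Lemma 4.4 is a related estimate in which only one point has to be separated from the others.

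### 1.3. Notations

The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $C$ denotes an absolute constant that may change from line to line. Let $\mathbb S\subset\mathbb R^{d+1}$ be the unit sphere and $\sigma$ its uniform probability measure. All other measures are finitely supported, and $|\xi|_1=\sum_x|\xi(x)|$.

We allow an input to be any finitely supported probability measure. This is harmless in lower bounds, since rounding the masses to rationals gives a multiset whose cost differs by a factor arbitrarily close to $1$.

We use two standard facts. A ball of radius $r$ centered on $\mathbb S$ has $\sigma$-measure at most $r^d$, by monotonicity of surface area for convex bodies. For $r\le1$, the sphere has an $r$-net of size at most $(12/r)^d$, by packing balls of radius $r/2$ into a shell.

For real $m\ge1$, set

$$s(m)=\frac{m^{-1/d}}{\sqrt{\ell_d(\ln m)}},\qquad B(m)=dm\ln\big(2\ell_d(\ln m)\big).$$

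The function $\ell_d$ is non-decreasing, with $\ell_d(2t)\le4\ell_d(t)$ and $\ell_d(t)\le1+t$. Hence $\ell_d(\ln 2m)\le4\ell_d(\ln m)$, and

$$s\text{ is non-increasing},\qquad s(1)=1,\qquad s(m)\le4s(2m).\tag{2}$$

For small $\varepsilon_0$ we have $L/4\le\ln\Phi\le L$, so $\ell_d(\ln\Phi)\asymp\ell$. Since $1\le\ell^{1/d}\le2$, it follows that

$$s(\Phi)/\Phi\asymp\varepsilon,\qquad B(m)\asymp d\,\Phi\ln(2\ell)\ \text{ whenever }m\asymp\Phi.\tag{3}$$

In particular, $s(m)/m$ falls below any prescribed constant multiple of $\varepsilon$ when $m/\Phi$ is a large enough constant. It exceeds any such multiple when $m/\Phi$ is a small enough constant.

### 1.4. Organization and a Summary of Our Techniques

Section 2 uses stereographic projection to turn multiplicative error in $\mathbb R^d$ into additive error on $\mathbb S$. There, distance is described by a positive definite kernel, which splits into a part of rank $m$ and a part of size $s(m)$.

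In Section 3, both constructions gain a factor $\sqrt{s(m)/m}$ twice. The first gain approximates the input in the Hilbert norm of the kernel. The second passes from that norm to the worst query. Together they give error $s(m)/m$.

Section 4 constructs $e^{\Omega(B(m))}$ inputs whose costs differ by this much. For unrestricted weights, it shows that the cone of the cost function at a missed input point cannot be imitated by distant points, however much their weights cancel.

## 2. Reducing to Additive Error

For $x\in\mathbb R^d$, let $\hat x=(2x,\|x\|^2-1)/\omega(x)^2$. This maps $\mathbb R^d$ onto $\mathbb S$ minus the pole $\mathsf n=e_{d+1}$, and

$$\|\hat x-\hat c\|=\frac{2\|x-c\|}{\omega(x)\omega(c)},\qquad\|\hat x-\mathsf n\|=\frac2{\omega(x)}.$$

For a measure $\nu$ on $\mathbb R^d$, put $\hat\nu=\sum_x\nu(x)\omega(x)\delta_{\hat x}$. Then

$$F_\nu(c)=\tfrac12\,\omega(c)\,F_{\hat\nu}(\hat c).\tag{4}$$

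If $P$ is normalized, then $\hat P$ has mass at most $1+F_P(0)\le4$.

The *additive error* of a signed measure $\xi$ on $\mathbb S$ is $\mathrm{Err}(\xi)=\max_{c\in\mathbb S}|F_\xi(c)|$. Every probability measure $\mu$ on $\mathbb S\setminus\{\mathsf n\}$ has an *associated input* $P$, defined by $\hat P=a\mu$ with $a=2/F_\mu(\mathsf n)$. Since $F_\mu\le2$ on $\mathbb S$, any signed $\varepsilon$-coreset $\nu$ of this input satisfies

$$\mathrm{Err}(\mu-\hat\nu/a)\le2\varepsilon.\tag{5}$$

**The kernel.** On $\mathbb S$, the binomial series gives

$$K(x,y):=2-\|x-y\|=\sum_{j\ge0}a_j\langle x,y\rangle^j,\qquad a_j\asymp(j+1)^{-3/2}.$$

Thus $K(x,y)=\langle\phi(x),\phi(y)\rangle$, where $\phi(x)=\bigoplus_j\sqrt{a_j}\,x^{\otimes j}$ lies in a Hilbert space $\mathcal H$. Note that $\|\phi(x)-\phi(y)\|^2=2\|x-y\|$. We write $\phi(\xi)=\int\phi\,d\xi$ and

$$K\xi(c)=\langle\phi(\xi),\phi(c)\rangle=2\xi(\mathbb S)-F_\xi(c).$$

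The mean distance $I=\int\|x-c\|\,d\sigma(c)$ is the same for all $x\in\mathbb S$ and lies in $[1,\sqrt2]$. Averaging $F_\xi$ and $K\xi$ over $\sigma$ gives $I\xi(\mathbb S)$ and $(2-I)\xi(\mathbb S)$, respectively. Therefore

$$|\xi(\mathbb S)|\le\mathrm{Err}(\xi),\qquad\tfrac15\mathrm{Err}(\xi)\le\max_{\mathbb S}|K\xi|\le3\,\mathrm{Err}(\xi).\tag{6}$$

The next lemma is the source of the function $s$ in the upper bounds.

**Lemma 2.1.** *For every real $m\ge1$, there is a decomposition $K=K^{\rm lo}+K^{\rm hi}$ into positive semidefinite kernels such that $K^{\rm lo}$ has rank at most $m$ and $K^{\rm hi}(x,x)\lesssim s(m)$.*

*Proof.* Let $Q_l$ be the Gegenbauer polynomial of degree $l$ for $\mathbb S$, normalized by $Q_l(1)=1$. The kernel $Q_l(\langle x,y\rangle)$ is a positive multiple of the projection onto spherical harmonics of degree $l$, and $Q_l'(1)=l(l+d-1)/d$. We have $t^j=\sum_lc_{jl}Q_l(t)$ with $c_{jl}\ge0$ (Schoenberg, 1942). Evaluating this identity and its derivative at $1$ gives

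$$\sum_lc_{jl}=1,\qquad\sum_lc_{jl}Q_l'(1)=j.$$

The harmonics of degree at most $k$ span a space of dimension $D_k\le2\binom{d+k}d$, and $D_0=1$. Let $k\ge1$ be least with $D_k>m$. Let $K^{\rm lo}$ collect the terms with $l<k$, so that its rank is at most $m$.

Put $J=Q_k'(1)\ge\max\{k,k^2/d\}$. Markov's inequality gives $\sum_{l\ge k}c_{jl}\le\min\{1,j/J\}$, and so

$$K^{\rm hi}(x,x)\le\sum_ja_j\min\{1,j/J\}\lesssim J^{-1/2}.$$

It remains to show that $J\gtrsim m^{2/d}\ell_d(\ln m)$. If $k\ge d$, then $m\le(4ek/d)^d$, so $J\ge k^2/d\gtrsim dm^{2/d}$, which suffices.

If $k<d$, then $m\le8^d$, and $\ln m\le k\ln(4ez)$ with $z=d/k>1$. Hence $m^{2/d}\le64$ and

$$\ell_d(\ln m)\le1+\frac{k\ln(4ez)}{\ln\big(e+z/\ln(4ez)\big)}\lesssim k\le J.\qquad\square$$

The same function governs the moments of $\sigma$, which we need for the lower bounds.

**Lemma 2.2.** *Let $\beta_j=\int\langle x,y\rangle^{2j}d\sigma(y)$ for $x\in\mathbb S$. If $j\ge8/s(m)^2$, then $\beta_j\le1/m$.*

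*Proof.* We have $\beta_j=\prod_{i=0}^{j-1}\frac{2i+1}{2i+1+d}$. Bounding each factor by $\exp(-d/(2i+1+d))$, or by $2j/(2j+d)$, gives

$$\beta_j\le(d/j)^{d/2}\qquad\text{and}\qquad\beta_j\le\big(1+d/(2j)\big)^{-j}.$$

We may assume $t=\ln m>0$. If $t>d/4$, then $\ell_d(t)\ge d/8$. So $j\ge dm^{2/d}$, and the first bound applies.

Otherwise put $z=d/t\ge4$ and $\lambda=\ln(e+z)$. Then $j\ge2t/\lambda$ and $(1+z\lambda/4)^2\ge e+z$. Since $j\ln(1+d/(2j))$ increases with $j$, it is at least $(2t/\lambda)\ln(1+z\lambda/4)\ge t$. The second bound finishes the proof. $\square$

## 3. Building the Summaries

### 3.1. A Base Coreset on the Sphere

We repeatedly add the query with the largest error to the coreset and refit all weights by ridge regression.

**Lemma 3.1.** *For every probability measure $\mu$ on $\mathbb S$ and every integer $m\ge1$, there is a signed measure $\nu$ on $\mathbb S$ with at most $2m$ atoms such that $|\nu|_1\lesssim1$ and $\mathrm{Err}(\mu-\nu)\lesssim s(m)/m$.*

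*Proof.* Write $s=s(m)$ and work in $\mathcal H\oplus\mathbb R^{2m}$. Start with $R_0=\phi(\mu)\oplus0$ and $\nu_0=0$.

At step $t=1,\dots,2m$, choose $c_t\in\mathbb S$ maximizing $|K(\mu-\nu_{t-1})|$, and put $v_t=\phi(c_t)\oplus\sqrt s\,e_t$. Let $\sum_{i\le t}w_iv_i$ be the orthogonal projection of $R_0$ onto the span of $v_1,\dots,v_t$; the weights depend on $t$. Define

$$\nu_t=\sum_{i\le t}w_i\delta_{c_i},\qquad R_t=R_0-\sum_{i\le t}w_iv_i=\phi(\mu-\nu_t)\oplus(-\sqrt s\,w).$$

Let $\rho_t=\|R_t\|^2$, which is positive because $\phi(\mu)\ne0$. Let $\eta_t=\max|K(\mu-\nu_t)|$, and let $p_t$ be the squared distance from $v_t$ to the span of its predecessors.

The $e_t$-coordinate of $R_{t-1}$ vanishes, so $|\langle R_{t-1},v_t\rangle|=\eta_{t-1}$. Also $\rho_t=\langle R_t,R_0\rangle=\int K(\mu-\nu_t)\,d\mu$. These two facts give

$$\rho_t=\rho_{t-1}-\eta_{t-1}^2/p_t,\qquad\rho_t\le\eta_t.\tag{7}$$

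**Bounding the $p_t$.** Let $G=(K(c_i,c_l))_{i,l\le2m}$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_{2m}$. For $i\ge2$, Lemma 2.1 with parameter $i/2$ and Weyl's inequality give $\sum_{l>i/2}\lambda_l\lesssim m\,s(i/2)$. By (2),

$$\lambda_i\lesssim(m/i)\,s(i/2)\lesssim(2m/i)^3s.$$

The final bound also holds for $i=1$, since $\lambda_1\le4m$ and $s\ge1/(4m^2)$. The Gram matrix of the $v_t$ is $G+sI$, so

$$\prod_{t=1}^{2m}\frac{p_t}s=\prod_{i=1}^{2m}\Big(1+\frac{\lambda_i}s\Big)\le C^m\Big(\frac{(2m)^{2m}}{(2m)!}\Big)^3\le(Ce^6)^m.$$

Each factor $p_t/s$ is at least $1$, so the same bound holds for the product over either half of the steps. The inequality of arithmetic and geometric means yields

$$\sum_{t=1}^m\frac1{p_t}\gtrsim\frac ms,\qquad\sum_{t=m+1}^{2m}\frac1{p_t}\gtrsim\frac ms.\tag{8}$$

**Bounding the error.** By (7),

$$\frac1{\rho_t}-\frac1{\rho_{t-1}}=\frac{\eta_{t-1}^2}{p_t\rho_t\rho_{t-1}}\ge\frac1{p_t}.$$

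The first half of the steps therefore gives $\rho_m\lesssim s/m$. For the second half, (7) gives $\sum_{t>m}\eta_{t-1}^2/p_t\le\rho_m$. By (8), some $t\in[m,2m)$ has $\eta_t\lesssim s/m$.

Take $\nu=\nu_t$, whose error is then bounded by (6). Finally, $s\|w\|^2\le\rho_t\lesssim s/m$, so $|\nu|_1\le\sqrt{2m}\,\|w\|\lesssim1$. $\square$

### 3.2. A General Coreset

*Proof of Theorem 1.2.* An input with one distinct point is its own coreset, so assume that $P$ is normalized. Write $\hat P=a\mu$, where $\mu$ is a probability measure and $a\le4$.

Apply Lemma 3.1 to $\mu$ and multiply the result by $a$. If it has an atom at $\mathsf n$, move that atom by an arbitrarily small distance. The resulting measure is $\hat\nu$ for some $\nu$ on $\mathbb R^d$ with at most $2m$ atoms. By (4) and $\omega\le3F_P$,

$$|F_\nu-F_P|\lesssim\frac{s(m)}mF_P,\qquad F_{|\nu|}\le\omega\,|\hat\nu|_1\lesssim F_P.$$

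By (3), some $m\asymp\Phi$ gives (1). $\square$

### 3.3. A Sketch

Rounding the coreset would cost an extra logarithmic factor. To avoid it, we count cost functions directly. Let $\mathcal M$ be the set of signed measures on $\mathbb S$ with $|\xi|_1\le1$, and put $\theta(m)=\sqrt{s(m)/m}$.

**Lemma 3.2.** *If $m$ is a power of $4$, then $\mathcal M$ can be partitioned into $e^{O(B(m))}$ classes whose images under $\phi$ have diameter $O(\theta(m))$.*

*Proof.* Write $s=s(m)$. Let $\phi^{\rm lo}$ and $\phi^{\rm hi}$ be feature maps of the kernels in Lemma 2.1. Then $\|\phi(\xi)\|^2=\|\phi^{\rm lo}(\xi)\|^2+\|\phi^{\rm hi}(\xi)\|^2$.

**The high part.** For $0\le j\le h=\log_4m$, take a $16^{-j}s$-net $X_j$ of size at most $(12\cdot16^j/s)^d$. Map $x\in\mathbb S$ to a nearest $x_h\in X_h$, and each $x_j$ to a fixed nearest $x_{j-1}\in X_{j-1}$. Up to an error of norm at most $\sqrt{2s}/m$, the vector $\phi^{\rm hi}(x)$ equals

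$$\phi^{\rm hi}(x_0)+\sum_{j=1}^h\big(\phi^{\rm hi}(x_j)-\phi^{\rm hi}(x_{j-1})\big).$$

The term with index $j\ge0$ belongs to a set $V_j$ of at most $|X_j|$ vectors, each of norm $O(4^{-j}\sqrt s)$. For $\xi\in\mathcal M$, the corresponding term of $\phi^{\rm hi}(\xi)$ lies in $\mathrm{conv}(\pm V_j)$.

Put $m_j=4^{-j}m$. By independent sampling, each point of this convex hull is within $O(4^{-j}\sqrt{s/m_j})=O(2^{-j}\theta(m))$ of an average of $m_j$ elements of $\pm V_j$. There are at most $\big(e(1+2|V_j|/m_j)\big)^{m_j}$ such averages. Since $s^{-d}/m=\ell_d(\ln m)^{d/2}$, the logarithm of this number is $O((j+1)4^{-j}B(m))$.

Summing over $j$, we obtain a partition of $\mathcal M$ into $e^{O(B(m))}$ classes of $\phi^{\rm hi}$-diameter at most $C_1\theta(m)$, for an absolute constant $C_1\ge2$.

**The low part.** We construct partitions of $\phi$-diameter at most $2C_1\theta(m)$ by induction. For $m=1$, one class suffices.

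By (2), a class for $m/4$ has $\phi$-diameter at most $16C_1\theta(m)$. Its image under $\phi^{\rm lo}$ has no larger diameter and lies in dimension at most $m$. It therefore splits into $C^m$ parts of $\phi^{\rm lo}$-diameter at most $C_1\theta(m)$. Intersect these parts with the partition for the high part.

The new classes have the required diameter, and the logarithm of the number of classes grows by $O(B(m))$. Since $B(m/4)\le B(m)/4$, the total is $O(B(m))$. $\square$

Let $N(A,T)$ be the least number of translates of $T$ that cover $A$. We use the following theorem.

**Theorem 3.3** (Artstein et al., 2004). *There are absolute constants $\alpha,\beta$ such that every origin-symmetric convex body $T$ in a finite-dimensional Euclidean space with unit ball $D$ satisfies $\ln N(D,\alpha T^\circ)\le\beta\ln N(T,D)$. Here $T^\circ$ is the polar body.*

*Proof of the upper bound in Theorem 1.1.* Let $m$ be a power of $4$, let $\theta=\theta(m)$, and let $Y$ be a finite $\theta^2$-net of $\mathbb S$. Consider $A=\mathrm{conv}(\pm\phi(Y))$ in its linear span.

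Lemma 3.2 gives $\ln N(A,C\theta D)\lesssim B(m)$. Theorem 3.3, applied to $A/(C\theta)$, gives $\ln N(D,\alpha C\theta A^\circ)\lesssim B(m)$. Composing the two covers yields

$$\ln N(A,\alpha C^2\theta^2A^\circ)\lesssim B(m).$$

Given a normalized $P$, move each atom of $\hat P/4$ to a nearest point of $Y$, and call the result $\xi_P$. The sketch of $P$ is the index of a translate in this cover that contains $\phi(\xi_P)$.

Suppose that $P$ and $P'$ have the same sketch. By the definition of $A^\circ$, we have $|K(\xi_P-\xi_{P'})|\lesssim\theta^2$ on $Y$. The kernel is $1$-Lipschitz in each argument, so (6) gives $\mathrm{Err}(\hat P-\hat P')\lesssim\theta^2$. By (4), $|F_P-F_{P'}|\lesssim(s(m)/m)F_P$.

The decoder can therefore answer with the cost of one fixed input for each index. By (3), some $m\asymp\Phi$ gives error $\varepsilon$ with $O(d\Phi\ln(2\ell))$ bits. $\square$

## 4. Lower Bounds

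### 4.1. An Overview of the Energy Method

For a signed measure $\xi$ on $\mathbb S$, let

$$E_n(\xi)=\iint\langle x,y\rangle^n\,d\xi\,d\xi=\Big\|\int x^{\otimes n}d\xi\Big\|^2.$$

These numbers are non-negative, and (6) gives

$$\sum_na_nE_n(\xi)=\int K\xi\,d\xi\le3|\xi|_1\,\mathrm{Err}(\xi).\tag{9}$$

If $E_n(\xi)\ge1/m$ for all even $n$ beyond a threshold of order $s(m)^{-2}$, then the left side is $\Omega(s(m)/m)$. This is how we use (9) in the next two subsections.

We also need a trace bound (see Vybíral, 2020). If $\psi(x)$ are unit vectors in a Hilbert space and $\xi$ has at most $k$ atoms, then

$$\iint\langle\psi(x),\psi(y)\rangle^2\,d\xi\,d\xi\ge\xi(\mathbb S)^2/k.\tag{10}$$

Indeed, the left side is the squared Hilbert–Schmidt norm of $\int\psi\otimes\psi\,d\xi$, which has rank at most $k$ and trace $\xi(\mathbb S)$.

### 4.2. A Lower Bound for Sketches

Fix an integer $m\ge1$, and let $j=\lceil C_0/s(m)^2\rceil$ for a large absolute constant $C_0$. By Lemma 2.2 and (2), $\beta_j\le1/(8m)$. Call a tuple $X=(x_1,\dots,x_m)$ of points in $\mathbb S\setminus\{\pm\mathsf n\}$ *spread* if

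$$\sum_{l\ne i}\langle x_i,x_l\rangle^{2j}\le1\quad\text{for every }i.$$

**Lemma 4.1.** *There is a family of at least $\frac12e^{B(m)/16}$ spread tuples in which any two distinct members $X,X'$ satisfy $\sum_{i,l}\langle x_i,x'_l\rangle^n\le m/2$ for every even $n\ge6j$.*

*Proof.* If $X$ is spread, the Gram matrix of the vectors $x_i^{\otimes2j}$ has norm at most $2$. Hence $\sum_i\langle x_i,y\rangle^{4j}\le2$ for all $y\in\mathbb S$.

Say that $y$ is *near* $X$ if it is within $2/\sqrt j$ of some $\pm x_i$. If it is not, then $|\langle x_i,y\rangle|\le1-2/j$ for all $i$. For even $n\ge6j$, the sum $\sum_i\langle x_i,y\rangle^n$ is thus always at most $2$, and it is at most $2e^{-4}<1/4$ when $y$ is not near $X$. So the required inequality holds whenever at most $m/8$ points of $X'$ are near $X$.

We add tuples one at a time. Draw $2m$ independent points from $\sigma$. For each of them, the sum of the $2j$-th powers of its inner products with the others has expectation at most $1/4$. Two applications of Markov's inequality show that, with probability at least $1/2$, this sum is at most $1$ for at least $m$ of the points. These points form a spread tuple.

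For an earlier tuple $X$, a random point is near $X$ with probability

$$p\le2m(2/\sqrt j)^d\le\Big(\frac{16}{C_0\,\ell_d(\ln m)}\Big)^{d/2}\le2^{-16}\big(2\ell_d(\ln m)\big)^{-d/2},$$

provided that $C_0$ is large enough. More than $m/8$ of the $2m$ points are near $X$ with probability at most $4^mp^{m/8}\le e^{-B(m)/16}$. By a union bound, a family with fewer than $\frac12e^{B(m)/16}$ members can be extended. $\square$

*Proof of the lower bound in Theorem 1.1.* For $X$ in this family, put $\mu_X=\frac1{2m}\sum_i(\delta_{x_i}+\delta_{-x_i})$. The mean squared distance from any point of $\mathbb S$ to $\mu_X$ is $2$, so $1\le F_{\mu_X}\le\sqrt2$ on $\mathbb S$. The associated input $P_X$ has $\hat P_X=a\mu_X$ with $a\in[\sqrt2,2]$, and it is normalized by (4).

For distinct $X$ and $X'$, write $\xi=\hat P_X-\hat P_{X'}=a\mu_X-a'\mu_{X'}$. For even $n\ge6j$, the diagonal terms and Lemma 4.1 give

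$$E_n(\xi)\ge(a^2+a'^2-aa')/m\ge1/m.$$

Since $|\xi|_1\le4$, (9) gives $\mathrm{Err}(\xi)\gtrsim s(m)/m$.

If one string serves both inputs, then $|F_{P_X}-F_{P_{X'}}|\le6\varepsilon\omega$, and so $\mathrm{Err}(\xi)\le12\varepsilon$. By (3), this is impossible when $m$ is a small enough constant multiple of $\Phi$. All members of the family then need different strings, which requires $\Omega(B(m))=\Omega(d\Phi\ln(2\ell))$ bits.

For a randomized sketch, fix random choices that succeed on at least two thirds of the family and apply the same argument. $\square$

### 4.3. A Lower Bound for Well-Conditioned Coresets

*Proof of Theorem 1.3(a).* Take one spread tuple $X$ of length $m$. Suppose that $P_X$ has a signed $\varepsilon$-coreset $\nu$ with at most $m/32$ atoms and condition number at most $W$. Put $\nu'=\hat\nu/a$, where $\hat P_X=a\mu_X$.

By (5) and (6), $\nu'(\mathbb S)\ge1/2$. Also $F_{|\nu'|}\le2W$ on $\mathbb S$, so (6) gives $|\nu'|_1\le2W$.

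For even $n\ge2j$, spreadness gives $E_n(\mu_X)\le2/m$, while (10) gives $E_n(\nu')\ge8/m$. Since $\sqrt{E_n}$ is a seminorm, $E_n(\mu_X-\nu')\ge2/m$. Now (9) and (5) imply $s(m)/m\lesssim W\varepsilon$.

By (2) and (3), this fails for $m=\lfloor\Phi/(CW)\rfloor$ with $C$ large. If that integer is zero, the claim is trivial. $\square$

### 4.4. A Lower Bound for Arbitrary Weights

Inequality (9) is of no use when $|\xi|_1$ is huge, and nearby points with opposite weights can make it arbitrarily large. We first show that such cancellation has only a polynomial effect on Lipschitz test functions. For this we need queries off the sphere.

**Lemma 4.2.** *Regard $\mathbb R^{d+1}$ as a subspace of $\mathbb R^n$. For every signed measure $\xi$ on $\mathbb S$ and every $c\in\mathbb R^n$, we have $|F_\xi(c)|\le\sqrt{1+\|c\|^2}\;\mathrm{Err}(\xi)$.*

*Proof.* Assume that $c\notin\mathbb S$, and let $c'$ be its projection onto $\mathbb R^{d+1}$. Choose $z$ in the open unit ball of $\mathbb R^{d+1}$ with $z/(1+\|z\|^2)=c'/(1+\|c\|^2)$. Then $\|x-c\|/\|x-z\|$ is constant for $x\in\mathbb S$.

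Let $Tx$ be the other endpoint of the chord from $x$ through $z$. For $x,y\in\mathbb S$, similar triangles give $\|x-z\|\,\|Tx-y\|=\|y-z\|\,\|x-Ty\|$. We may replace $z$ by $c$ in the two factors where it appears. Integrating over $y$ and then over $x$ gives

$$I\,F_\xi(c)=\int\|y-c\|\,F_\xi(Ty)\,d\sigma(y).$$

Finally, $I\ge1$ and $\int\|y-c\|\,d\sigma(y)\le\sqrt{1+\|c\|^2}$. $\square$

**Lemma 4.3.** *Let $\xi$ have total mass zero and be supported on a set $Z\subset\mathbb S$ of $M\ge2$ points. Every $1$-Lipschitz function $g:Z\to\mathbb C$ satisfies $|\int g\,d\xi|\lesssim M^{10}\,\mathrm{Err}(\xi)$.*

*Proof.* Take a minimum spanning tree of $Z$. For an edge $e=x_ey_e$, let $A_e$ be the component containing $x_e$ after $e$ is deleted. Then $\xi=\sum_e\xi(A_e)(\delta_{x_e}-\delta_{y_e})$. With $b=\max_e\|x_e-y_e\|\,|\xi(A_e)|$, every function $g$ on $Z$ satisfies

$$\Big|\int g\,d\xi\Big|\le Mb\,\mathrm{Lip}(g).\tag{11}$$

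It suffices to prove that $b\lesssim M^9\,\mathrm{Err}(\xi)$, and we may assume $b>0$.

Fix an edge attaining $b$. Let $q$ be its length and $A,A'$ its two components. By minimality of the tree, $A$ and $A'$ are at distance $q$. If $|g|\le\gamma q$ and $\mathrm{Lip}(g)\le\gamma$, then $g\mathbf 1_A$ and $g\mathbf 1_{A'}$ are $\gamma$-Lipschitz on $Z$. For such $g$, (11) gives

$$\Big|\int_Ag\,d\xi\Big|,\ \Big|\int_{A'}g\,d\xi\Big|\le Mb\gamma.\tag{12}$$

**A lower bound on the energy.** Let $G_t(z)=e^{-\|z\|^2/t^2}$ for $0<t\le q$. The kernel $G_t(x-y)$ is the square of a positive semidefinite kernel with unit diagonal. By (10), the pairs in $A\times A$ contribute at least $b^2/(q^2M)$ to $\iint G_t(x-y)\,d\xi\,d\xi$. The pairs in $A'\times A'$ contribute a non-negative amount.

For the pairs in $A\times A'$, we may replace $G_t(z)$ by $\tilde G(z)=\chi(\|z\|/q)G_t(z)$. Here $\chi$ is a fixed smooth function that equals $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$. Put $\eta=e^{-q^2/(8t^2)}$. For $i=0,1,2$, all derivatives of $\tilde G$ of order $i$ along unit directions are $O(\eta q^{-i})$.

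By (12), the function $x\mapsto\int_{A'}\tilde G(x-y)\,d\xi(y)$ is $O(Mb\eta/q)$, and its gradient is $O(Mb\eta/q^2)$. A second application of (12) bounds the cross terms by $O(M^2b^2\eta/q^2)$. Hence, for $r=q/(C_2M)$ with $C_2$ a large constant,

$$\iint G_t(x-y)\,d\xi\,d\xi\ge\frac{b^2}{2q^2M}\qquad\text{for }0<t\le2r.$$

Define $f(c)=\int\sqrt{\|x-c\|^2+r^2}\,d\xi(x)$ for $c\in\mathbb R^{d+1}$. We use the identity

$$\sqrt{\|z\|^2+r^2}=\pi^{-1/2}\int_0^\infty\big(1-e^{-r^2/t^2}G_t(z)\big)\,dt.$$

The constant term disappears when integrated against $\xi$, and every $G_t$ is positive semidefinite. Keeping only $t\in[r,2r]$ gives

$$-\int f\,d\xi\gtrsim\frac{rb^2}{q^2M}\asymp\frac{b^2}{rM^3}.\tag{13}$$

**An upper bound on the energy.** Lemma 4.2, applied to the query $(c,r)$, gives $|f(c)|\le3\,\mathrm{Err}(\xi)$ for $\|c\|\le2$. The third derivatives of $\sqrt{\|z\|^2+r^2}$ along unit directions are $O(r^{-2})$. By (11), the second derivatives of $f$ along unit directions are $O(Mb/r^2)$.

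For $0<h\le1$, Taylor's formula with step $h$ now bounds the gradient of $f$ on the unit ball by $O(\mathrm{Err}(\xi)/h+hMb/r^2)$. Apply (11) to $f$, compare with (13), and divide by $Mb$. For an absolute constant $C_3\ge1$, we obtain

$$\frac b{rM^4}\le C_3\Big(\frac{\mathrm{Err}(\xi)}h+\frac{hMb}{r^2}\Big).$$

Choosing $h=r/(2C_3M^5)$ gives $b\le4C_3^2M^9\,\mathrm{Err}(\xi)$. $\square$

At an isolated atom, analyticity reduces this polynomial loss to a logarithm.

**Lemma 4.4.** *Let $\xi$ be supported on a set of $M\ge2$ points of $\mathbb S$. If one of them, $u$, is at distance at least $q$ from all the others, then*

$$q\,|\xi(u)|\lesssim\min\{d,\ln M\}\,\mathrm{Err}(\xi).$$

*Proof.* Change the weight of another point so that the total mass is zero. By (6), this at most triples the error. Denote the new error by $E$.

Bernstein (1914) proved that a polynomial of degree at most $k$, where $k\ge1$, has uniform error $\Omega(1/k)$ against $|y|$ on $[-1,1]$. It therefore suffices to find a polynomial $T$ of degree $O(\min\{d,\ln M\})$ with

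$$\big|\,\xi(u)|y|+T(y)\big|\le3E\qquad\text{for real }|y|\le q/4.\tag{14}$$

Note that $q\le2$. We give one construction for each degree bound.

**Degree $O(d)$.** Let $n\in\{d+2,d+3\}$ be odd. In $\mathbb R^n$ we have $\Delta\|z\|^a=a(a+n-2)\|z\|^{a-2}$, so $\Delta^{(n+1)/2}\|z\|=0$ away from the origin. By Pizzetti's formula, the spherical means of a function with this property in a ball are given by an even polynomial in the radius, of degree at most $n-1$ (Aronszajn et al., 1983).

The mean of $F_\xi$ over the sphere of radius $|y|\le q/4$ about $u$ in $\mathbb R^n$ is thus $\xi(u)|y|+T(y)$ with $\deg T\le d+2$. Lemma 4.2 bounds its absolute value by $2E$.

**Degree $O(\ln M)$.** The function

$$H(y)=\sum_{x\ne u}\xi(x)\sqrt{\|x-u\|^2+y^2}$$

is holomorphic for complex $|y|<q$. Fix $|y|\le q/2$. For $t\ge q$, the function $t\mapsto\sqrt{t^2+y^2}$ has modulus at most $2t$ and derivative of modulus at most $2$. So the function that equals $0$ at $u$ and $\sqrt{\|x-u\|^2+y^2}$ at the other support points is $2$-Lipschitz. Lemma 4.3 gives $|H(y)|\lesssim M^{10}E$.

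By Cauchy's estimates, a Taylor polynomial $T$ of degree $O(\ln M)$ is within $E$ of $H$ for $|y|\le q/4$. For real $y$ in this range, Lemma 4.2 at the query $(u,y)$ gives $\big|\xi(u)|y|+H(y)\big|\le2E$. This proves (14). $\square$

*Proof of Theorem 1.3(b).* Let $N\ge2$ and $q=N^{-1/d}$. The balls of radius $q$ about a maximal $q$-separated subset of $\mathbb S$ cover the sphere, so this subset has at least $N$ points. Let $\mu$ be uniform on $N$ of them, rotated to avoid $\mathsf n$, and let $P$ be the associated input.

Suppose that $\nu$ is a signed $\varepsilon$-coreset of $P$ with fewer than $N$ atoms. Then some atom of $\mu$ is at distance at least $q/2$ from every atom of $\hat\nu$. Apply Lemma 4.4 to $\mu-\hat\nu/a$ at this atom. With (5), we get

$$N^{-1-1/d}\lesssim\varepsilon\min\{d,\ln(2N)\}.$$

This is false for $N=\lfloor C^{-1}(\varepsilon\min\{d,L\})^{-d/(d+1)}\rfloor$ with $C$ large. For small $\varepsilon_0$, this $N$ is at least $2$. $\square$

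*Proof of Theorem 1.3(c).* Let $N=\lfloor\min\{d/2,1/(32\varepsilon)\}\rfloor$, which we may assume to be positive, and let $P=\{e_1,\dots,e_N\}\subset\mathbb R^d$. Suppose that $\nu$ has fewer than $N$ atoms. There is a unit vector $v$ in the span of $P$ that is orthogonal to all of them. There is also a unit vector $v'$ orthogonal to all of them and to $P$.

Then $F_\nu(v)=F_\nu(-v)=F_\nu(v')$. On the other hand, $\sqrt{1-t}+\sqrt{1+t}\le2-t^2/4$ gives

$$F_P(v')-\tfrac12\big(F_P(v)+F_P(-v)\big)\ge\frac{\sqrt2}{8N}>4\varepsilon.$$

Since $F_P\le2$ at these three queries, one of them violates (1). $\square$

## 5. Conclusion and Open Problems

We determined the bit complexity of geometric median queries on normalized inputs, up to absolute constants, in every dimension. No kind of summary improves the exponent $d/(d+1)$ of Afshani and Schwiegelshohn in fixed dimension. Signed coresets attain this exponent in all dimensions with an absolute constant.

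One gap remains in the number of points. For unbounded condition number and non-constant $d<1/\varepsilon$, our bounds differ by a factor of at most $O(\min\{d,L\}/\sqrt\ell)$. We do not know whether very large cancelling weights help in this range.

The other question is computational. Lemma 3.1 maximizes a non-convex function at every step, and the sketch uses a non-explicit cover. It would be interesting to compute a signed coreset of size $\tilde O(1/\varepsilon)$ in time polynomial in $|P|$, $d$ and $1/\varepsilon$.

## References

Afshani, P. and Schwiegelshohn, C. Optimal coresets for low-dimensional geometric median. In *ICML*, PMLR 235:262–270, 2024.

Alexander, R. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 10:115–136, 1990.

Aronszajn, N., Creese, T. M., and Lipkin, L. J. *Polyharmonic Functions*. Oxford University Press, 1983.

Artstein, S., Milman, V., and Szarek, S. J. Duality of metric entropy. *Annals of Mathematics*, 159:1313–1328, 2004.

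Ball, K. Eigenvalues of Euclidean distance matrices. *Journal of Approximation Theory*, 68:74–82, 1992.

Bernstein, S. Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Mathematica*, 37:1–57, 1914.

Bilyk, D. and Brauchart, J. S. On the lower bounds for the spherical cap discrepancy. arXiv:2502.15984, 2025.

Birman, M. Sh. and Solomyak, M. Z. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik*, 73:331–355, 1967.

Brauchart, J. S., Dick, J., and Pillichshammer, F. Spherical cap $L_2$ discrepancy – blessing of dimensionality and a distance-kernel variant. arXiv:2604.21340, 2026.

Carl, B., Kyrezi, I., and Pajor, A. Metric entropy of convex hulls in Banach spaces. *Journal of the London Mathematical Society*, 60:871–896, 1999.

Carmel, A., Krauthgamer, R., and Petruschka, N. Optimal stable coresets for geometric median via uniform sampling. arXiv:2606.30348, 2026.

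Cohen-Addad, V., Saulpic, D., and Schwiegelshohn, C. Improved coresets and sublinear algorithms for power means in Euclidean spaces. In *NeurIPS*, 2021.

DeVore, R. A. and Temlyakov, V. N. Some remarks on greedy algorithms. *Advances in Computational Mathematics*, 5:173–187, 1996.

Hu, J., Huang, L., Li, J., and Xu, B. Tight coreset bounds for $(k,z)$-clustering in Euclidean and doubling metrics. arXiv:2610.34373, 2026.

Huang, L., Huang, R., Huang, Z., and Wu, X. On coresets for clustering in small dimensional Euclidean spaces. In *ICML*, 2023.

Schoenberg, I. J. Positive definite functions on spheres. *Duke Mathematical Journal*, 9:96–108, 1942.

Siegel, J. W. and Xu, J. Optimal convergence rates for the orthogonal greedy algorithm. *IEEE Transactions on Information Theory*, 68, 2022.

Vakili, S., Khezeli, K., and Picheny, V. On information gain and regret bounds in Gaussian process bandits. In *AISTATS*, 2021.

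Vybíral, J. A variant of Schur's product theorem and its applications. *Advances in Mathematics*, 368, 2020.

Wenzel, T., Santin, G., and Haasdonk, B. Analysis of target data-dependent greedy kernel algorithms: convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy. *Constructive Approximation*, 57:45–74, 2023.

Zhu, X., Tian, Y., Huang, L., and Huang, Z. Space complexity of Euclidean clustering. In *SoCG*, 2024.
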